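\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\dis}{DIS}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\kl}{kl}

\title{The Star Number Suffices for Agnostic Active Learning with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an active learner who may abstain at the price $1/2-p$ can compete with any class of star number $s$, under any distribution, using $s/p^2$ labels up to logarithmic factors. This removes a factor of the VC dimension $d$ from the bound of Puchkin and Zhivotovskiy and answers their open question. For small excess risk $\eps$ and small failure probability $\delta$, we find the exact order of the worst-case label complexity, $sp^{-2}\log(p/\eps)\log(1/\delta)$. Without abstention, the same method reduces the second term of the agnostic label complexity from $\widetilde O(sd)$ to $\widetilde O(s)$.
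\end{abstract}

\section{Introduction}

An active learner sees unlabeled instances for free and pays only for the labels it requests. When the labels come from a member of a known class $\F$, the \emph{star number} $s$ of $\F$ decides whether accuracy $\eps$ can be reached with $\polylog(1/\eps)$ requests under every distribution of the instances \citep{HY15}. For arbitrary labels, such savings are in general impossible \citep{Kaa06}.

\citet{PZ22} found that a weak form of abstention restores them. A classifier $f$ may answer $*$ in place of a label, and it is evaluated by the risk of \citet{Chow70},
\[
R^p(f)=\Pr\big(f(X)=1-Y\big)+\Big(\frac12-p\Big)\Pr\big(f(X)=*\big).
\]
The goal is to have $R^p(\widehat f)\le\beta+\eps$ with probability $1-\delta$, where $\beta=\inf_{f\in\F}\Pr(f(X)\ne Y)$. Let $d$ be the VC dimension of $\F$ and $\theta(\cdot)$ its disagreement coefficient. Two known bounds frame our problem.
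\begin{enumerate}
\item (\emph{A correct model}) If the Bayes rule belongs to $\F$ and $|2\Pr(Y=1|X)-1|\ge h$, then $sh^{-2}\polylog(d/(\eps\delta))$ labels suffice, without abstention \citep[Theorem 4]{HY15}.
\item (\emph{No assumptions}) With abstention, it suffices to request
\begin{equation}\label{eq:pz}
O\left(\frac{\theta(\eps/p)}{p^2}\left(d\log^2\frac{d}{p\eps}+\log^2\frac1\delta\right)\right)
\end{equation}
labels \citep[Theorem 3.1]{PZ22}.
\end{enumerate}
The coefficient $\theta$ can be as large as $s$, so the second bound scales as $sd$ where the first scales as $s$. \citet[Section 3.2]{PZ22} left open the following question.
\begin{center}
\fbox{Do $sp^{-2}\polylog(d/(\eps\delta))$ labels suffice for every distribution?}
\end{center}
Our main result says that they do.

\begin{theorem}[A simplified statement]\label{thm:simple}
There is an active learning algorithm that, for every distribution of $(X,Y)$, achieves $R^p(\widehat f)\le\beta+\eps$ with probability at least $1-\delta$ using
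\[
O\left(\frac{s}{p^2}\,\log\frac p\eps\left(\log s\,\log d+\log\frac{\log(p/\eps)}{\delta}\right)\right)
\]
labels. The factor $\log s$ may be replaced by $\log(p/\eps)$.
\end{theorem}

The full statement, Theorem~\ref{thm:main}, also adapts to $\theta$ and is never worse than \eqref{eq:pz}. Theorem~\ref{thm:lower} shows that every class needs $\Omega(sp^{-2}\log(1/\delta))$ labels once $\eps$ is small. For some classes a further factor $\log(p/\eps)$ is needed, which matches the upper bound up to a universal constant when $\delta$ is small as well.

\begin{example}
Let $\F$ be the class of parities on $\{0,1\}^d$. Its star sets are the linearly independent sets, so $s=d$. Take $p$ and $\delta$ constant and $\eps\le p/d$. In the worst case over distributions, \eqref{eq:pz} is of order $d^2\log^2(1/\eps)$. Our bound is of order $d\log(1/\eps)(\log^2d+\log\log(1/\eps))$.
\end{example}

Our second result concerns ordinary $\{0,1\}$-valued classifiers. It is stated precisely in Theorem~\ref{thm:agnostic}.

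\begin{theorem}[An informal statement]
Without abstention, excess risk $\eps$ can be reached under every distribution with $O\big(\frac{\beta^2}{\eps^2}(d+\log\frac1\delta)\big)+s\polylog\frac1{\eps\delta}$ labels.
\end{theorem}

We count only labels. Our algorithms use large unlabeled samples and exhaustive search, and we make no claim of computational efficiency.

\subsection{Our contributions}
\begin{itemize}
\item Section~\ref{sec:main} contains the main theorem and the tool behind it. This is an estimator of all risk differences in a ball of classifiers, with cost nearly linear in $s$.
\item Section~\ref{sec:lower} gives the lower bounds. It also shows that the algorithm does not abstain under the Bernstein condition.
\item Section~\ref{sec:agnostic} removes the product $sd$ from agnostic active learning without abstention.
\end{itemize}

\subsection{Related work}

Disagreement-based active learning is surveyed by \citet{Han14}. \citet{BZ21} showed that Chow's risk admits fast passive rates with no noise assumptions. \citet{ZN22} gave an oracle-efficient active learner with abstention. They assume a model for the regression function, and their bound is again a disagreement coefficient multiplied by a dimension.

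\paragraph{Relations to \citet{PZ22}.}
The outer loop of our algorithm rests on their dichotomy. Either the nearly optimal classifiers are close to each other, or abstaining where two of them disagree beats the whole class. They sample uniformly from the region of disagreement, which is the source of the product $\theta d$. We change this sampling step.

\paragraph{Relations to sparsification.}
The star number with a fixed center coincides with the \emph{non-redundancy} of a set system. \citet{BG25} proved that a system on $m$ points with non-redundancy $s$ has a weighted subset of $O(s\alpha^{-2}\log^6m)$ points that preserves the sizes of all sets within $1\pm\alpha$. \citet{LMW26} improved the dependence on $m$. We borrow two ideas from Brakensiek and Guruswami. The first is to find the important points by minimax duality. The second is to control a random set with small marginals through unions of its independent copies, which lie in a class of VC dimension at most $s$.

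We need to preserve sums with unknown signs, and logarithms of the pool size would spoil the dependence on $p$ and $\eps$. In place of their entropy argument we therefore prove a correlation inequality that does not involve the number of points (Lemma~\ref{lem:corr}). Sampling by repeated random halving is classical \citep{Tal90}. Choosing queries to minimize the expected supremum of a process is the approach of \citet{KZJJ21}, whose guarantees are expressed through the value of this optimization problem.

\paragraph{Relations to \citet{Han25}.}
Without abstention, Hanneke proved the bound $O\big(\frac{\beta^2}{\eps^2}(d+\log\frac1\delta)\big)+\widetilde O\big((s\wedge\frac1\eps)d\big)$, whose first term is optimal. Section~\ref{sec:agnostic} uses his idea of isolating a difficult region of mass $O(\beta+\eps)$, built from disagreement sets, and spending most labels there. We show how to find such a region with $\widetilde O(s)$ labels.

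\section{Notation and Setup}\label{sec:notation}

We write $\log x=\max\{\ln x,1\}$, with $\log 0=1$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The notation $\lesssim$ and $O(\cdot)$ hides universal constants only. As is customary, all sets and suprema that occur are assumed measurable.

The pairs $(X_i,Y_i)\in\X\times\{0,1\}$ are independent copies of $(X,Y)$, and $P_X$ is the law of $X$. The learner sees $X_1,X_2,\dots$, may randomize, and requests labels adaptively. Our algorithms can make their requests in increasing order of the index, as required in \citep{PZ22}. The lower bounds allow any order.

The class $\F$ consists of $\{0,1\}$-valued functions and has VC dimension $1\le d<\infty$. We put $R(f)=\Pr(f(X)\ne Y)$, $\beta=\inf_{f\in\F}R(f)$ and $\rho(f,g)=P_X(f\ne g)$. Let $\dis(V)$ be the set of points at which some two members of $V$ differ. The disagreement coefficient is
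\[
\theta(\eps)=1\vee\sup_{g\in\F,\ r\ge\eps}\frac{P_X\big(\dis\{f\in\F:\rho(f,g)\le r\}\big)}{r}.
\]
The star number $s$ is the supremum of all $k$ for which there are points $x_1,\dots,x_k$ and $f_0,\dots,f_k\in\F$ such that, for $1\le i,j\le k$, we have $f_j(x_i)\ne f_0(x_i)$ exactly when $i=j$. We have $d\le s$ and $\theta(\eps)\le1\vee\eps^{-1}$, and also $\theta(\eps)\le s$ \citep[Theorem 10]{HY15}.

The \emph{mid-point} $[f,g]$ equals $f$ where $f=g$ and equals $*$ elsewhere. Exactly one of $f,g$ errs wherever they differ, so
\begin{equation}\label{eq:mid}
R^p([f,g])=\tfrac12\big(R(f)+R(g)\big)-p\,\rho(f,g).
\end{equation}
The \emph{gain} from flipping a classifier $g$ on a set $B\subseteq\X$ is
\[
G_g(B)=\E\big[\xi_g(X,Y)\Ind[X\in B]\big],\qquad \xi_g(x,y)=2\cdot\Ind[g(x)\ne y]-1.
\]
In particular, $G_g(\{f\ne g\})=R(g)-R(f)$.

Let $1\le d\le s\le\infty$. A family of sets is an \emph{$(s,d)$-family} if it contains $\emptyset$, has VC dimension at most $d$, and there are no $s+1$ points $x_i$ and members $A_j$ with $x_i\in A_j$ exactly when $i=j$. We use three elementary facts.
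\begin{itemize}
\item[(F1)] For $g\in\F$, the sets $\{f\ne g\}$, $f\in\F$, form an $(s,d)$-family. We denote it by $\B_g$.
\item[(F2)] The property passes to subfamilies containing $\emptyset$, and to traces on a subset or on a sequence of points.
\item[(F3)] If $s<\infty$, the finite unions of members of an $(s,d)$-family form an $(s,s)$-family. Each of them is a union of at most $s$ members.
\end{itemize}
To see (F3), suppose that unions $U_j$ satisfy $x_i\in U_j$ exactly when $i=j$. This remains true when each $U_j$ is replaced by one of its constituents containing $x_j$, so there are at most $s$ such points. Every shattered set yields such a configuration, and so does every representation of a union by a minimal number of members.

Finally, for $t\ge1$ let
\[
\kappa(t)=\kappa_{s,d}(t)=(s\wedge dt)\,\log t\,\log\frac{dt}{s}.
\]
This function is nondecreasing, satisfies $\kappa(2t)\lesssim\kappa(t)$, and obeys
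\begin{equation}\label{eq:kappa}
\kappa(t)\le dt\log t,\qquad \kappa(t)\le s\log^2t,\qquad \kappa(t)\le s\log t\,\log d\quad\text{if }t\le s.
\end{equation}

\section{Active learning with abstention}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $p\in(0,1/2]$, and write $\theta=\theta(\eps/p)$ and $L=\log(p/\eps)$. For every distribution of $(X,Y)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} requests
\begin{equation}\label{eq:main}
O\left(\frac{L}{p^2}\left((s\wedge d\theta)\,\log\theta\,\log\frac{d\theta}{s}+\theta\log\frac L\delta\right)\right)
\end{equation}
labels and returns a classifier $\widehat f$ with $R^p(\widehat f)\le\beta+\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The case $s=\infty$ is allowed, and the algorithm does not need to know $\theta$. We have $\theta\le s$ and $\log\theta\le L$, so the last inequality in \eqref{eq:kappa} gives Theorem~\ref{thm:simple}. The first inequality in \eqref{eq:kappa} bounds \eqref{eq:main} by $O(\theta p^{-2}(dL^2+L\log(1/\delta)))$, which is at most \eqref{eq:pz}.

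\begin{algorithm}\label{alg:main}
Let $J\ge0$ be the least integer with $2^{-J}\le\eps/p$. Put $r_j=2^{-j}$, $e_j=pr_j/32$ and $\delta'=\delta/(J+2)$.
\begin{itemize}
\item Let $\widehat\rho$ be the empirical version of $\rho$ on an unlabeled sample, large enough that $\sup_{f,g\in\F}|\widehat\rho(f,g)-\rho(f,g)|\le r_J/8$ with probability at least $1-\delta'$. Pick any $g_0\in\F$.
\item For $j=0,\dots,J$:
\begin{enumerate}
\item Run Algorithm~\ref{alg:halving} with the family $\B_{g_j}$, the classifier $g_j$, radius $2r_j$, accuracy $p/64$ and confidence parameter $\delta'$. Write $\widehat G_j(f)$ for its output at the set $\{f\ne g_j\}$.
\item Let $g_{j+1}$ maximize $\widehat G_j$ over $V_j=\{f\in\F:\widehat\rho(f,g_j)\le3r_j/2\}$.
\item If some $f\in V_j$ satisfies
\begin{equation}\label{eq:test}
\widehat G_j(f)\ge\widehat G_j(g_{j+1})-3e_j\quad\text{and}\quad\widehat\rho(f,g_{j+1})>3r_j/8,
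\end{equation}
then stop and \textbf{return} $[f,g_{j+1}]$.
\end{enumerate}
\item \textbf{Return} $g_{J+1}$.
\end{itemize}
\end{algorithm}

The maximizer exists because $\widehat G_j$ takes finitely many values. Round $j$ starts with a nearly optimal classifier within distance $r_j$ of $g_j$. It either halves this distance or finds a mid-point with risk below $\beta$. All labels are spent in step 1.

\subsection{Strategy of the proof and the halving estimator}

We must estimate the gains of all sets of mass at most $r$ to within $\alpha r$. Together these sets may cover a region of mass $\theta r$. The usual bound for a uniform sample from this region is $d\theta/\alpha^2$ labels. It cannot be improved in general, since a small part of the region may carry all of the VC dimension. A finite star number, however, prevents most of the region from being that complex.

In the next two lemmas, $\sigma=(\sigma_x)$ is a vector of independent uniform signs. Both are proved in Appendix~\ref{app:halving}.

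\begin{lemma}\label{lem:corr}
Let $\A$ be an $(s,d)$-family on a finite set $S$. Let $A$ be a random member of $\A$, depending on $\sigma$ in any way. Put $q_x=\Pr(x\in A)$ and $c_x=\E[\sigma_x\Ind[x\in A]]$. Then, for every $t\ge1$,
\[
\sum_{x\in S}\frac{c_x^2}{(q_x+1/t)^2}\lesssim\kappa(t).
\]
\end{lemma}

By duality, this yields one half of the points on which the whole family has small Rademacher complexity. We write $w(A)=\sum_{x\in A}w_x$.

\begin{lemma}\label{lem:half}
Let $\A$ be an $(s,d)$-family on a set $S$ of $n$ points, and let $r>0$ and $t\ge1$. Suppose that the weights $w_x\ge0$ satisfy
\begin{equation}\label{eq:weights}
\max_{A\in\A}w(A)\le4r,\qquad w(S)\le4rt.
\end{equation}
Then there is a set $E\subseteq S$ with $|E|\ge n/2$ such that
\[
\max_{x\in E}w_x\le\frac{32rt}{n},\qquad
\E\max_{A\in\A}\Big|\sum_{x\in A\cap E}\sigma_xw_x\Big|\lesssim r\sqrt{\frac{\kappa(t)}{n}}.
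\]
\end{lemma}

The estimator repeatedly discards about half of such a set $E$ and doubles the weights of the other half. It looks at labels only at the end. Below, $C_1$ and $C_2$ are sufficiently large universal constants.

\begin{algorithm}[Halving estimator]\label{alg:halving}
The input is an $(s,d)$-family $\B$ on $\X$, a classifier $g$, a radius $r>0$, an accuracy $\alpha\in(0,1]$ and a confidence parameter $\delta\in(0,1)$.
\begin{enumerate}
\item Take $m=\lceil C_1(d+\log(1/\delta))/(\alpha r)^2\rceil$ fresh instances $X_1,\dots,X_m$. Let $I_B=\{i:X_i\in B\}$ and
\[
\A=\{I_B:B\in\B,\ |I_B|\le3rm/2\},\qquad S=\bigcup_{A\in\A}A.
\]
Fix $t=1\vee\frac{|S|}{2rm}$ and $N=C_2\alpha^{-2}(\kappa(t)+t\log(1/\delta))$. Put $w_i=1/m$ on $S$ and $w_i=0$ elsewhere.
\item While $|S|>N$:
\begin{enumerate}
\item If \eqref{eq:weights} fails, abort and return $\widehat G\equiv0$. Otherwise choose $E$ by Lemma~\ref{lem:half}, applied to the trace of $\A$ on $S$.
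\item Draw independent signs $\sigma_i$, $i\in E$. If more than half of them are positive, reverse all of them.
\item Replace $w_i$ by $(1+\sigma_i)w_i$ for $i\in E$, and delete the points of zero weight from $S$.
\end{enumerate}
\item Request $Y_i$ for $i\in S$ and \textbf{return} $\widehat G(B)=\sum_{i\in I_B\cap S}w_i\,\xi_g(X_i,Y_i)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:halving}
Let $D$ be the union of all $B\in\B$ with $P_X(B)\le2r$, and let $\vartheta=1\vee\big(s\wedge\frac{P_X(D)}{2r}\big)$. With probability at least $1-\delta$, Algorithm~\ref{alg:halving} requests
\[
O\left(\frac{\kappa(\vartheta)+\vartheta\log(1/\delta)}{\alpha^2}\right)
\]
labels, and $|\widehat G(B)-G_g(B)|\le\alpha r$ for all $B\in\B$ with $P_X(B)\le r$.
\end{theorem}

\subsection{Adaptation and lower bounds}\label{sec:lower}

Under favorable noise, Algorithm~\ref{alg:main} makes no use of abstention.

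\begin{proposition}\label{prop:bernstein}
Suppose that some $f^*\in\F$ satisfies the Bernstein condition $R(f)-R(f^*)\ge h\rho(f,f^*)$ for all $f\in\F$, and let $p\le h/2$. Then, on the event of Theorem~\ref{thm:main}, we have $\widehat f\in\F$ and $R(\widehat f)\le\beta+\eps$.
\end{proposition}

With $p=h/2$, this extends the rate $sh^{-2}\polylog(d/(\eps\delta))$ from bounded noise to the Bernstein condition, under which the Bayes rule need not belong to $\F$.

Let $n^*(\F)$ be the least budget with which some algorithm achieves $R^p(\widehat f)\le\beta+\eps$ with probability at least $1-\delta$ under every distribution. Its output may be any $\{0,1,*\}$-valued function.

\begin{theorem}\label{thm:lower}
Let $p\in(0,1/8]$ and $\delta\in(0,1/4]$.
\begin{enumerate}
\item[(a)] For every class $\F$ with star number $s<\infty$ and every $\eps<p/s$, we have $n^*(\F)\gtrsim sp^{-2}\log(1/\delta)$.
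\item[(b)] For every integer $s\ge2$ there is a class $\F$ with star number $s$ and VC dimension $1$ such that, for all $\eps\le p/(4s)$,
\[
n^*(\F)\gtrsim\frac{s}{p^2}\,\log\frac{p}{s\eps}\,\log\frac1\delta.
\]
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:lower}. By part (a), Theorem~\ref{thm:main} is optimal up to logarithmic factors for each class of finite star number once $\eps<p/s$. Part (b) also determines the logarithms. Suppose, in addition, that $\eps\le p/(4s^2)$ and $\log(1/\delta)\ge\log s\,\log d+\log\log(p/\eps)$. Then
\[
\sup_{\F}n^*(\F)=\Theta\left(\frac{s}{p^2}\,\log\frac p\eps\,\log\frac1\delta\right),
\]
where the supremum is over classes with star number at most $s$ and VC dimension at most $d$. For constant $\delta$, our upper and lower bounds differ by the factor $\log s\,\log d+\log\log(p/\eps)$. We do not know whether this factor is needed.

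\section{Savings without abstention}\label{sec:agnostic}

We now require a $\{0,1\}$-valued output. Abstention serves only to find a starting point.

\begin{theorem}\label{thm:agnostic}
Let $s<\infty$ and $\eps,\delta\in(0,1)$. For every distribution of $(X,Y)$, with probability at least $1-\delta$, Algorithm~\ref{alg:agnostic} requests
\[
O\left(\frac{\beta^2}{\eps^2}\Big(d+\log\frac1\delta\Big)+s\log^3\frac1\eps\Big(\log^2\frac1\eps+\log\frac1\delta\Big)\right)
\]
labels and returns a $\{0,1\}$-valued classifier with $R(\widehat f)\le\beta+\eps$. The algorithm does not need to know $\beta$.
\end{theorem}

The first term is the optimal one of \citet{Han25}. Already in the realizable case, $\Omega(s\wedge\eps^{-1})$ labels are needed \citep[Theorem 3]{HY15}. Hence, for $\eps\le1/s$, the second term is optimal up to logarithmic factors.

The algorithm starts from a classifier $g$ of risk $O(\beta+\eps)$. It then grows a region $W$ until no member of $\F$ can improve noticeably on $g$ outside $W$. We search over unions of disagreement sets, because this makes the remaining gain halve in every step. By (F3), passing to unions does not increase $s$.

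\begin{algorithm}\label{alg:agnostic}
Put $K=\lceil\log_2(4/\eps)\rceil$, $\gamma_k=2^{1-k}$ and $\tau_k=(K-k)/(2K)$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:main} with parameters $\eps$, $\delta/4$ and $p=1/4$. Write its output as $[f,g]$, possibly with $f=g$. Let $\U$ be the family of finite unions of members of $\B_g$.
\item Let $\widehat P$ be the empirical measure of a fresh unlabeled sample, large enough that with probability at least $1-\delta/4$ it is within $\gamma_K/8$ of $P_X$ on all sets $U\setminus U'$ with $U,U'\in\U$.
\item Put $W_0=\emptyset$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Obtain $\widehat G$ from Algorithm~\ref{alg:halving} with the $(s,s)$-family $\U_k=\{U\setminus W_k:U\in\U\}$, the classifier $g$, radius $4K\gamma_k$, accuracy $1/(32K)$ and confidence parameter $\delta/(4K)$.
\item Let $B_k$ maximize $\widehat H(B)=\widehat G(B)+\tau_{k+1}\widehat P(B)$ over $\{B\in\U_k:\widehat P(B)\le3K\gamma_k\}$.
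\item Put $W_{k+1}=W_k\cup B_k$ if $\widehat H(B_k)\ge\gamma_k/4$, and $W_{k+1}=W_k$ otherwise.
\end{enumerate}
\item Let $W=W_K$. If $\widehat P(W)\le\eps/4$, \textbf{return} $g$. Otherwise request the labels of the next $\lceil C_3(\widehat P(W)/\eps)^2(d+\log(1/\delta))\rceil$ instances that fall in $W$, where $C_3$ is a large universal constant. Let $\widetilde f\in\F$ minimize the empirical risk on them. \textbf{Return} the classifier equal to $\widetilde f$ on $W$ and to $g$ elsewhere.
\end{enumerate}
\end{algorithm}

The analysis is in Appendix~\ref{app:agnostic}.

\appendix

\section{Proof of Theorem~\ref{thm:halving}}\label{app:halving}

The standard results (T1)--(T5) used below are stated in Appendix~\ref{app:aux}.

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
We first show that for every integer $k\ge1$, with the convention $0^0=1$,
\begin{equation}\label{eq:onescale}
\sum_{x\in S}k^2(1-q_x)^{2(k-1)}c_x^2\lesssim(s\wedge dk)\log k.
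\end{equation}

\medskip\noindent\textbf{Step 1.}
For a tuple $\mathbf A=(A_1,\dots,A_k)\in\A^k$, define the \emph{owner} of a point as follows. Put $o_{\mathbf A}(x)=i$ if $x\in A_i$ and $x\notin A_j$ for all $j\ne i$. Put $o_{\mathbf A}(x)=0$ if there is no such $i$. Fix a unit vector $a\in\mathbb R^S$, and let $\nu$ be the probability measure with masses $a_x^2$.

Let $(\sigma^i,A^i)$, $i\le k$, be independent copies of $(\sigma,A)$. The $k|S|$ signs $\sigma^i_x$ are independent. Consider the Rademacher process
\[
Z_{\mathbf A}=\sum_{i=1}^k\sum_{x\in S}\sigma^i_x\,a_x\Ind[o_{\mathbf A}(x)=i],\qquad\mathbf A\in\A^k.
\]
Evaluating it at the random tuple $(A^1,\dots,A^k)$ and using the independence of the copies, we get
\begin{equation}\label{eq:plant}
\E\max_{\mathbf A}Z_{\mathbf A}\ge\E Z_{(A^1,\dots,A^k)}=\sum_{x\in S}a_x\,k(1-q_x)^{k-1}c_x.
\end{equation}
The squared Euclidean distance between the coefficient vectors of $Z_{\mathbf A}$ and $Z_{\mathbf B}$ is at most $2\nu(o_{\mathbf A}\ne o_{\mathbf B})$.

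\medskip\noindent\textbf{Step 2.}
Let $M(\eta)$ be the least number of cells in a partition of $\A^k$ such that $\nu(o_{\mathbf A}\ne o_{\mathbf B})\le\eta$ within each cell. We claim that, for $\eta\in(0,1)$,
\begin{equation}\label{eq:entropy}
\ln M(\eta)\lesssim(s\wedge dk)\,\log k\,\log(1/\eta).
\end{equation}
First, $\nu(o_{\mathbf A}\ne o_{\mathbf B})\le\sum_i\nu(A_i\triangle B_i)$. Applying (T2) to each entry at scale $\eta/k$ gives $\ln M(\eta)\lesssim dk\log(k/\eta)$. This proves \eqref{eq:entropy} when $dk\le s$, and in particular when $k=1$.

Now let $dk>s$, so that $k\ge2$, and put $\ell=\lceil65\ln k\rceil$. There are sets $T_1,\dots,T_k\subseteq\{1,\dots,\ell\}$ with
\[
|T_i\setminus T_j|\ge\ell/8\qquad\text{for all }i\ne j.
\]
Indeed, by Hoeffding's inequality, independent uniformly random subsets violate this with probability at most $k^2e^{-\ell/32}<1$. For $b\le\ell$, let
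\[
U_b(\mathbf A)=\bigcup_{i:\,b\in T_i}A_i.
\]
Suppose that $o_{\mathbf A}(x)\ne o_{\mathbf B}(x)$. By symmetry we may assume that $o_{\mathbf A}(x)=i\ne0$. Then $\{b:x\in U_b(\mathbf A)\}=T_i$. On the other hand, $x$ lies either in no entry of $\mathbf B$ or in some $B_j$ with $j\ne i$. So the set $\{b:x\in U_b(\mathbf B)\}$ is either empty or contains some $T_j$ with $j\ne i$. In both cases it differs from $T_i$ in at least $\ell/8$ places. Therefore
\[
\nu(o_{\mathbf A}\ne o_{\mathbf B})\le\frac8\ell\sum_{b=1}^\ell\nu\big(U_b(\mathbf A)\triangle U_b(\mathbf B)\big).
\]
By (F3), each $U_b$ ranges over a family of VC dimension at most $s$. Applying (T2) to each of them at scale $\eta/8$ gives $\ln M(\eta)\lesssim\ell s\log(8/\eta)$. This proves \eqref{eq:entropy}.

\medskip\noindent\textbf{Step 3.}
By (T3) and \eqref{eq:entropy},
\[
\E\max_{\mathbf A}Z_{\mathbf A}\lesssim\int_0^1\sqrt{\ln M(u^2)}\,du\lesssim\sqrt{(s\wedge dk)\log k}.
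\]
Combining this with \eqref{eq:plant} and maximizing over $a$ gives \eqref{eq:onescale}.

For each $x$, let $k$ be the largest power of two not exceeding $t\wedge q_x^{-1}$. Then $(1-q_x)^{k-1}\ge(1-1/k)^{k-1}\ge1/e$ and $2k\ge(q_x+1/t)^{-1}$. Summing \eqref{eq:onescale} over the powers of two up to $t$, we obtain
\[
\sum_{x\in S}\frac{c_x^2}{(q_x+1/t)^2}\lesssim\log t\sum_{j\ge0:\ 2^j\le t}(s\wedge d2^j).
\]
The terms with $d2^j\le s$ add up to at most $2(s\wedge dt)$. Other terms occur only if $dt>s$. Each of them equals $s$, and there are at most $1+\log_2(dt/s)$ of them. The right-hand side is therefore $O(\kappa(t))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Consider a game in which the first player chooses a vector from the polytope
\[
\mathcal K=\Big\{u\in[0,1]^S:\ \sum_xu_x\ge\frac{3n}4,\quad u_x=0\text{ whenever }w_x>\frac{32rt}n\Big\}.
\]
The second player chooses, for each value of $\sigma$, a distribution of $A\in\A$. The first player pays
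\[
\E\sum_{x\in A}u_xw_x\sigma_x=\sum_xu_xw_xc_x,
\]
which is bilinear in the two choices.

Fix a choice of the second player. By \eqref{eq:weights},
\[
\sum_xw_x(q_x+1/t)=\E\,w(A)+w(S)/t\le8r.
\]
Hence at least $3n/4$ points satisfy $w_x(q_x+1/t)\le32r/n$. The indicator $u$ of these points belongs to $\mathcal K$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:corr}, its payment is at most
\[
\frac{32r}{n}\sum_x\frac{|c_x|}{q_x+1/t}\lesssim r\sqrt{\frac{\kappa(t)}n}.
\]
The minimax theorem now gives a single $u\in\mathcal K$ with
\[
\E\max_{A\in\A}\sum_{x\in A}u_xw_x\sigma_x\lesssim r\sqrt{\frac{\kappa(t)}n}.
\]
Since $\emptyset\in\A$ and $\sigma$ is symmetric, taking absolute values of the sums at most doubles the left-hand side.

Let $E=\{x:u_x\ge1/2\}$. From $3n/4\le|E|+(n-|E|)/2$ we get $|E|\ge n/2$. The bound on the weights in $E$ follows from $u\in\mathcal K$. The bound on the expectation follows from (T4), with multipliers $1/(2u_x)$ on $E$ and $0$ elsewhere.
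\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
Write $\xi_i=\xi_g(X_i,Y_i)$ for all $i\le m$, whether or not $Y_i$ is requested.

\medskip\noindent\textbf{Step 1.}
By (T1) and the choice of $m$, the following holds with probability at least $1-\delta/2$. For all $B\in\B\cup\{D\}$,
\begin{equation}\label{eq:pool}
\Big|\frac{|I_B|}m-P_X(B)\Big|\le\frac{\alpha r}2,\qquad
\Big|\frac1m\sum_{i\in I_B}\xi_i-G_g(B)\Big|\le\frac{\alpha r}2.
\end{equation}
On this event, every $B\in\B$ with $P_X(B)\le r$ has $I_B\in\A$. Also, every $B\in\B$ with $|I_B|\le3rm/2$ has $P_X(B)\le2r$. So the initial set $S$ lies in $I_D$, and $|S|/m\le P_X(D)+r/2$. By (F2) and (F3), we also have $|S|\le3srm/2$. Hence $t\le2\vartheta$. The algorithm requests at most $N$ labels, which gives the stated count.

\medskip\noindent\textbf{Step 2.}
Condition on the pool and all its labels. The loop does not use the labels, and its only randomness is in the signs. Consider an iteration that starts with $|S|=n=zN$, where $z>1$, and with \eqref{eq:weights} in force. Define
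\[
Z_1=\max_{A\in\A}\Big|\sum_{i\in A\cap E}\sigma_iw_i\xi_i\Big|,\qquad
Z_2=\max_{A\in\A}\Big|\sum_{i\in A\cap E}\sigma_iw_i\Big|,\qquad
Z_3=\frac1t\Big|\sum_{i\in E}\sigma_iw_i\Big|.
\]
These bound the changes that the iteration makes to $\sum_{i\in A}w_i\xi_i$, to $w(A)$ and to $w(S)/t$, respectively. They are unchanged when all signs are reversed, so we may treat the signs as independent.

Lemma~\ref{lem:half} and \eqref{eq:weights} give
\[
\sum_{i\in A\cap E}w_i^2\le\frac{128r^2t}n\quad(A\in\A),\qquad\frac1{t^2}\sum_{i\in E}w_i^2\le\frac{128r^2}n.
\]
Thus $Z_1,Z_2,Z_3$ are convex functions of $\sigma$ with Lipschitz constant $O(r\sqrt{t/n})$. Each has expectation $O(r\sqrt{\kappa(t)/n})$. For $Z_2$ this is Lemma~\ref{lem:half}, for $Z_1$ it then follows from (T4), and for $Z_3$ it follows from the second moment.

By (T5), conditionally on the past, with probability at least $1-\delta/(8z)$,
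\begin{equation}\label{eq:step}
\max\{Z_1,Z_2,Z_3\}\lesssim r\sqrt{\frac{\kappa(t)+t\log(24z/\delta)}{zN}}\lesssim\frac{\alpha r}{\sqrt{C_2}}\,z^{-1/4}.
\end{equation}
The last inequality uses $\log(24z/\delta)\lesssim\sqrt z\,\log(1/\delta)$.

\medskip\noindent\textbf{Step 3.}
Every iteration deletes at least $|E|/2\ge n/4$ points. So along every run the values of $z$ exceed $1$ and decrease by a factor of at least $4/3$. It follows that $\sum z^{-1}\le4$ and $\sum z^{-1/4}\le15$.

The probability that \eqref{eq:step} ever fails is at most the expected sum of its conditional failure probabilities, which is at most $\delta/2$. Suppose that it never fails. For $C_2$ large enough, the bounds in \eqref{eq:step} add up to at most $\alpha r/2$. Initially $w(A)\le3r/2$ and $w(S)\le2rt$. By induction, \eqref{eq:weights} holds throughout and the algorithm does not abort. The final weights satisfy
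\[
\max_{A\in\A}\Big|\sum_{i\in A}w_i\xi_i-\frac1m\sum_{i\in A}\xi_i\Big|\le\frac{\alpha r}2.
\]
Together with \eqref{eq:pool}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Step 1.}
The sets $\{f\ne g\}$, $f,g\in\F$, have VC dimension $O(d)$, so (T1) provides the required $\widehat\rho$. Each call of Algorithm~\ref{alg:halving} uses fresh data, so Theorem~\ref{thm:halving} applies to it conditionally on the past. With probability at least $1-(J+2)\delta'=1-\delta$, the estimate $\widehat\rho$ is accurate and all calls succeed. We work on this event.

Every $f\in V_j$ has $\rho(f,g_j)\le2r_j$, and therefore $|\widehat G_j(f)-(R(g_j)-R(f))|\le e_j$. Hence
\begin{equation}\label{eq:diff}
\big|\widehat G_j(f')-\widehat G_j(f)-\big(R(f)-R(f')\big)\big|\le2e_j\qquad\text{for all }f,f'\in V_j.
\end{equation}

\medskip\noindent\textbf{Step 2.}
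Fix $f^*\in\F$ with $R(f^*)\le\beta+e_J$. We show by induction that $\rho(f^*,g_j)\le r_j$ whenever round $j$ is reached. This is trivial for $j=0$.

Suppose that it holds for $j$. Then $f^*\in V_j$, so $\widehat G_j(f^*)\le\widehat G_j(g_{j+1})$. By \eqref{eq:diff},
\begin{equation}\label{eq:next}
R(g_{j+1})\le R(f^*)+2e_j\le\beta+3e_j,
\end{equation}
and also
\[
\widehat G_j(g_{j+1})-\widehat G_j(f^*)\le R(f^*)-R(g_{j+1})+2e_j\le3e_j.
\]
Thus $f^*$ satisfies the first condition in \eqref{eq:test}. If the algorithm does not stop in this round, $f^*$ must violate the second. Then $\rho(f^*,g_{j+1})\le3r_j/8+r_J/8\le r_{j+1}$, which completes the induction.

\medskip\noindent\textbf{Step 3.}
Suppose that round $j$ returns $[f,g_{j+1}]$. Then $\widehat G_j(f^*)-\widehat G_j(f)\le3e_j$, so \eqref{eq:diff} gives $R(f)\le R(f^*)+5e_j\le\beta+6e_j$. Moreover, $\rho(f,g_{j+1})\ge r_j/4$. By \eqref{eq:mid} and \eqref{eq:next},
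\begin{equation}\label{eq:negative}
R^p([f,g_{j+1}])\le\beta+\frac92e_j-\frac{pr_j}4=\beta-\frac72e_j<\beta.
\end{equation}
If no round returns a mid-point, the output is $g_{J+1}$. By \eqref{eq:next}, its risk is at most $\beta+3e_J\le\beta+\eps$.

\medskip\noindent\textbf{Step 4.}
In round $j$, the set $D$ of Theorem~\ref{thm:halving} is $\dis\{f\in\F:\rho(f,g_j)\le4r_j\}$. Hence $\vartheta\le\theta(4r_j)$. If $J\ge1$, then $4r_j\ge\eps/p$. If $J=0$, then $\theta(4r_0)=1$. In both cases $\vartheta\le\theta(\eps/p)$. Each of the at most $J+1$ rounds therefore requests
\[
O\left(\frac1{p^2}\Big(\kappa(\theta)+\theta\log\frac{J+2}\delta\Big)\right)
\]
labels. Since $J+2\lesssim L$, this gives \eqref{eq:main}.\qed

\section{Proofs of Proposition~\ref{prop:bernstein} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:bernstein}]
Here $R(f^*)=\beta$. For $f,g\in\F$, identity \eqref{eq:mid} and the triangle inequality give
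\[
R^p([f,g])-\beta\ge\frac h2\big(\rho(f,f^*)+\rho(g,f^*)\big)-p\,\rho(f,g)\ge0.
\]
So \eqref{eq:negative} is impossible, and the output is $g_{J+1}\in\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the change-of-measure argument that is standard for bandit problems \citep{KCG16}.

\medskip\noindent\textbf{Step 1.}
Fix $f_0\in\F$ and a discrete marginal $P_X$ with masses $\mu_x$. Call a point $x$ \emph{critical} if $\mu_x>\eps/p$ and some $f_x\in\F$ satisfies
\[
f_x(x)\ne f_0(x),\qquad\rho(f_x,f_0)\le\tfrac43\mu_x.
\]
We show that $n^*(\F)\gtrsim Mp^{-2}\log(1/\delta)$, where $M$ is the number of critical points.

Under the distribution $P_0$, let the label differ from $f_0$ with conditional probability $1/2-2p$ at every point. Under $P_x$, change this probability to $1/2+2p$ at the critical point $x$ only. At a point where the probability is $1/2-2p$, any answer other than that of $f_0$, including $*$, increases the conditional risk by at least $p$.

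Under $P_0$, an output with $\widehat f(x)\ne f_0(x)$ therefore has excess risk at least $p\mu_x>\eps$. Under $P_x$, an output with $\widehat f(x)=f_0(x)$ satisfies
\[
R^p(\widehat f)\ge R(f_0)\ge R(f_x)+4p\big(\mu_x-\tfrac13\mu_x\big)>\beta+\eps.
\]
For a valid algorithm, the event $\{\widehat f(x)=f_0(x)\}$ thus has probability at least $1-\delta$ under $P_0$ and at most $\delta$ under $P_x$.

Let $N_x$ be the number of requested labels whose instance is $x$, and let $\kl$ denote the binary relative entropy. The unlabeled sequence has the same law under $P_0$ and $P_x$. The chain rule and the data processing inequality give
\[
\E_0[N_x]\cdot\kl\big(\tfrac12-2p,\tfrac12+2p\big)\ge\kl(1-\delta,\delta)\gtrsim\log(1/\delta).
\]
For $p\le1/8$, we have $\kl(\frac12-2p,\frac12+2p)=4p\ln\frac{1+4p}{1-4p}\le64p^2$. Summing over the critical points proves the claim.

\medskip\noindent\textbf{Step 2.}
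For (a), take $x_1,\dots,x_s$ and $f_0,\dots,f_s$ from the definition of the star number, and let $P_X$ be uniform on these points. All $s$ of them are critical.

\medskip\noindent\textbf{Step 3.}
For (b), let $\X=\{1,\dots,s\}\times\{1,2,\dots\}$, viewed as $s$ chains. Let $\F$ consist of $f_0\equiv0$ and the indicators $f_{i,j}$ of the tails $\{(i,l):l\ge j\}$.

Two points in different chains are never both labeled $1$, and the members of $\F$ are nested on each chain. So the VC dimension is $1$.

Taking one point from each chain shows that the star number is at least $s$. Conversely, consider any star configuration. If its center vanishes at all its points, then nestedness allows at most one point per chain. If the center equals $1$ at a point of chain $i$, then the witnesses for all other points also equal $1$ there. They are thus supported on chain $i$, as is the center, so all points lie in that chain. By nestedness there are then at most $2\le s$ points. Hence the star number is $s$.

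Give the point $(i,j)$ mass $3\cdot4^{-j}/s$. Then $\rho(f_{i,j},f_0)=\frac43\mu_{(i,j)}$, and $(i,j)$ is critical whenever $4^j\le p/(s\eps)$. So $M\ge s\lfloor\log_4(p/(s\eps))\rfloor\gtrsim s\log(p/(s\eps))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic}}\label{app:agnostic}

By (F3), the family $\U$ has VC dimension at most $s$. Since $P_X(U\setminus U')=P_X(U\cup U')-P_X(U')$, (T1) provides the required $\widehat P$. With probability at least $1-3\delta/4$, the call of Algorithm~\ref{alg:main} succeeds, $\widehat P$ is accurate, and all $K$ calls of Algorithm~\ref{alg:halving} succeed. We work on this event. Note that $W_k\in\U$ for every $k$.

\medskip\noindent\textbf{Step 1.}
Wherever $g$ errs, the mid-point $[f,g]$ errs or abstains, and so it pays at least $1/4$. Hence
\[
R(g)\le4R^{1/4}([f,g])\le4(\beta+\eps).
\]

\medskip\noindent\textbf{Step 2.}
Let $H_k(B)=G_g(B)+\tau_kP_X(B)$. This is additive over disjoint sets. We prove by induction that
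\begin{equation}\label{eq:invariant}
H_k(B)\le\gamma_k\qquad\text{for all }B\in\U_k,\quad k=0,\dots,K,
\end{equation}
where $\U_k=\{U\setminus W_k:U\in\U\}$. For $k=0$ we have $H_0\le3/2\le\gamma_0$.

Assume \eqref{eq:invariant} for some $k<K$, and let $\Gamma=\sup_{B\in\U_k}H_{k+1}(B)$. We have $\Gamma\ge0$ because $\emptyset\in\U_k$. If $B\in\U_k$ and $H_{k+1}(B)\ge0$, then
\[
\frac{P_X(B)}{2K}=H_k(B)-H_{k+1}(B)\le\gamma_k.
\]
So every such $B$ takes part in the maximization in step 3(b). Every set that takes part has $P_X(B)\le4K\gamma_k$. By Theorem~\ref{thm:halving}, it satisfies $|\widehat G(B)-G_g(B)|\le\gamma_k/8$, and hence $|\widehat H(B)-H_{k+1}(B)|\le\gamma_k/4$. It follows that
\[
\Gamma\le\widehat H(B_k)+\gamma_k/4.
\]

If $\widehat H(B_k)<\gamma_k/4$, then $\U_{k+1}=\U_k$ and $\Gamma\le\gamma_k/2=\gamma_{k+1}$, as required. Otherwise $B_k$ is added to $W_k$, and
\begin{equation}\label{eq:added}
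H_{k+1}(B_k)\ge0\vee(\Gamma-\gamma_k/2).
\end{equation}
Any $B\in\U_{k+1}$ is disjoint from $B_k$. Moreover, $B\cup B_k\in\U_k$, because $\U$ is closed under unions. Therefore
\[
H_{k+1}(B)=H_{k+1}(B\cup B_k)-H_{k+1}(B_k)\le\gamma_k/2=\gamma_{k+1}.
\]
This proves \eqref{eq:invariant}. Since $\tau_K=0$ and $\gamma_K\le\eps/2$, we obtain
\begin{equation}\label{eq:outside}
G_g(\{f\ne g\}\setminus W)\le\eps/2\qquad\text{for all }f\in\F.
\end{equation}

\medskip\noindent\textbf{Step 3.}
The set $W$ is the disjoint union of the sets $B_k$ that were added. By \eqref{eq:added} and $\tau_{k+1}\le1/2$,
\[
0\le G_g(W)+\tfrac12P_X(W)=2\Pr\big(X\in W,\ g(X)\ne Y\big)-\tfrac12P_X(W).
\]
Hence $P_X(W)\le4R(g)\le16(\beta+\eps)$.

Fix $f\in\F$. By \eqref{eq:outside}, the complement of $W$ contributes at most $\eps/2$ to $R(\widehat f)-R(f)$. Recall that $|\widehat P(W)-P_X(W)|\le\eps/16$. If $\widehat P(W)\le\eps/4$, then $W$ contributes at most $P_X(W)\le\eps/2$.

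Otherwise $0<P_X(W)\le2\widehat P(W)$. Apply (T1) to the conditional distribution given $X\in W$. With probability at least $1-\delta/4$, the conditional risk of $\widetilde f$ exceeds the infimum over $\F$ by at most $\eps/(2P_X(W))$. So $W$ again contributes at most $\eps/2$, simultaneously for all $f$. In both cases $R(\widehat f)\le\beta+\eps$.

\medskip\noindent\textbf{Step 4.}
It remains to count labels. By Theorem~\ref{thm:main} and \eqref{eq:kappa}, the call of Algorithm~\ref{alg:main} uses $O(sK(K^2+\log(1/\delta)))$ of them.

In each of the $K$ later calls of Algorithm~\ref{alg:halving} the radius is at least $\eps$. So $\vartheta\le s\wedge\eps^{-1}$ and $\kappa_{s,s}(\vartheta)=s\log^2\vartheta\lesssim sK^2$. Together these calls use $O(sK^3(K^2+\log(K/\delta)))$ labels.

The last step uses $O((1+\beta^2/\eps^2)(d+\log(1/\delta)))$ labels, because $\widehat P(W)\le17(\beta+\eps)$. Since $d\le s$ and $K\lesssim\log(1/\eps)$, the sum is as claimed.\qed

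\section{Auxiliary results}\label{app:aux}

We use the following standard results. For (T2) see \citet{Hau95}, and for the others see \citet{BLM13}. As before, $\sigma$ is a vector of independent uniform signs.

\begin{itemize}
\item[(T1)] (\emph{Uniform convergence}) Let $\B$ be a family of subsets of $\X$ with VC dimension at most $v$, and let $\xi:\X\times\{0,1\}\to\{-1,1\}$ be fixed. With probability at least $1-\delta$,
\[
\sup_{B\in\B}\Big|\frac1m\sum_{i=1}^m\xi(X_i,Y_i)\Ind[X_i\in B]-\E\,\xi(X,Y)\Ind[X\in B]\Big|\lesssim\sqrt{\frac{v+\log(1/\delta)}m}.
\]
In particular, the excess risk of an empirical risk minimizer over a class of VC dimension $v$ obeys a bound of the same order.

\item[(T2)] (\emph{Covering numbers}) Let $\nu$ be a probability measure and $\eta\in(0,1)$. A family of VC dimension at most $v$, where $v\ge1$, can be partitioned into $\exp(O(v\log(1/\eta)))$ cells so that $\nu(A\triangle B)\le\eta$ within each cell.

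\item[(T3)] (\emph{Dudley's bound}) Let $T\subset\mathbb R^n$ be finite, and let $N(T,u)$ be the least number of sets of Euclidean diameter at most $u$ that cover $T$. Then
\[
\E\max_{v\in T}\langle\sigma,v\rangle\lesssim\int_0^\infty\sqrt{\ln N(T,u)}\,du.
\]

\item[(T4)] (\emph{Contraction}) If $T\subset\mathbb R^n$ is finite and $|b_i|\le1$ for all $i$, then
\[
\E\max_{v\in T}\Big|\sum_i\sigma_ib_iv_i\Big|\le\E\max_{v\in T}\Big|\sum_i\sigma_iv_i\Big|.
\]

\item[(T5)] (\emph{Convex concentration}) If $F:\mathbb R^n\to\mathbb R$ is convex and $\lambda$-Lipschitz in the Euclidean norm, then for all $u>0$,
\[
\Pr\big(F(\sigma)>\E F(\sigma)+\lambda u\big)\le e^{-u^2/8}.
\]
\end{itemize}

\end{document}
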